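# Minimax Estimation of Time-Varying Parameters under Continuous Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**: A linear regression with $n$ time-varying parameters, $m$ outputs and a disturbance bounded by $d_{max}$ is studied. The normalized regressor is only assumed to have excitation level $\rho<1/2$ on every window of length $T$ inside a finite interval. The attainable accuracy is shown to be governed by the frequency $\nu\in(0,\pi/T)$ that solves $1-\sin(\nu T)/(\nu T)=2\rho$. Two finite-dimensional laws are given. Both use $T$ and $\rho$, and both keep the error bounded without excitation. If the parameters are bounded and their first $q$ derivatives have unknown bounds $L_r$, the error of the first law converges exponentially, during excitation, to a ball of radius $C_q(d_{max}/\sqrt\rho+\min_r L_r/\nu^r)$. If the parameters have bandwidth $B<\nu$, the second law, tuned to $B$ and to a small relative disturbance level $\delta$, has relative error $O(\delta^{1-B/\nu-\varepsilon})$ after an excitation time $O(\ln(1/\delta))$, for any fixed $\varepsilon>0$. Matching lower bounds, in the worst case over regressors, are proved when $n\ge2$ and $(n-2)\rho\le m-1$. The first radius is then optimal up to a factor depending only on $q$, unless it exceeds the trivial bound. The exponent $1-B/\nu$ is exact, and for $B\ge\nu$ no estimator improves on the zero estimate.

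*Keywords*: finite excitation, time-varying parameters, identification, minimax error, critical bandwidth.

## 1. INTRODUCTION

When the parameters of a plant drift, an identification law usually guarantees only that the error enters a bounded set. It is then natural to ask how small this set can be made with the available excitation. The known laws fall into two groups.

Direct laws adjust the estimate itself. Gaudio et al. (2022) obtain, under finite or persistent excitation, a residual set that scales with the rate of the parameters. Yuan and Zhou (2026) add a rate estimate formed from a delayed difference. For a disturbance-free state equation with a persistently exciting regressor that has a bounded derivative, they prove an ultimate bound proportional to the second derivative of the parameters. Both results are upper bounds.

Indirect laws expand the parameters in basis functions and identify the coefficients (Niedźwiecki (2000), Zhu and Pagilla (2006), Diget and Sloth (2023)). Saoud et al. (2026) obtain exact estimates when the parameters lie in a known finite-dimensional span and the extended regressor is exciting.

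The starting point of this paper is Theorem 1 of Glushchenko and Lastochkin (2021), which belongs to the second group. It combines a first-order Taylor expansion with the I-DREM procedure. The error converges exponentially to a bounded set while the regressor is continuously finitely exciting (c-FE), and it stays bounded afterwards. That theorem has three limitations:

- It assumes that the Taylor-extended regressor is also exciting (their Assumption 4).
- Its bound contains the parameter rate multiplied by a reset period, and this period must exceed the excitation window.
- It does not determine the limit to which the error can be reduced.

The aim of this paper is to remove the extra assumption and to find that limit. Theorem 1 gives accuracy of any order under c-FE alone. For slow parameters $\Theta_0(\epsilon t)$ and no disturbance, the residual bound is $O(\epsilon^q)$, compared with $O(\epsilon)$ in Glushchenko and Lastochkin (2021) and $O(\epsilon^2)$ in Yuan and Zhou (2026). Theorem 2 treats band-limited parameters. Below an explicit bandwidth, sufficiently long excitation reduces the error to a power of the disturbance level. Under the dimension condition (6), the order of the first bound, the critical bandwidth and the power are all proved to be optimal in the worst case. To my knowledge, these limits have not been determined before.

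The components of the two laws are known. The first uses the filters of Kreisselmeier (1977), a mixing step as in Aranovskiy et al. (2017), leakage, and a chain of integrators as in the multistep algorithms of Benveniste (1987). Viewing such a loop as a fixed filter perturbed by feedback noise follows Lindbom et al. (2001). The second law is a regularized, exponentially weighted basis function estimator (Niedźwiecki (2000)).

The exponent $1-B/\nu$ was suggested by the Szegő–Kolmogorov formula for prediction from equally spaced samples (Grenander and Szegő (1958)). The proofs also borrow three classical devices from the theory of entire functions: M. Riesz's cosine lemma, used as in Beurling-type sampling theorems, Levitan's periodization, and the rounding of a zero-counting function. The identifiability threshold of Kailath (1962) is different in kind, since it concerns a probing signal chosen by the designer.

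Section 2 states the problem, Section 3 gives the results, and Section 4 evaluates them on an example. The proofs are in the appendices.

*1.1 Preliminaries*

Here $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_{min}$ is the least eigenvalue, $\otimes$ is the Kronecker product, and $\operatorname{sinc}x=\sin x/x$.

**Definition 1.** *A regressor $\omega$ is c-FE over $[t_r;t_e]$, with window $T$ and level $\rho$, if*

$$\frac1T\int_t^{t+T}\omega(s)\omega^T(s)\,ds\ge\rho I\quad\text{whenever }[t;t+T]\subset[t_r;t_e].\tag{1}$$

The level can always be lowered, and $0<\rho<1/2$ is assumed throughout.

**Definition 2.** *The critical frequency is the root $\nu\in(0,\pi/T)$ of $\chi(\nu)=\rho$, where*

$$\chi(\lambda)=\frac1T\int_{-T/2}^{T/2}\sin^2(\lambda s)\,ds=\frac{1-\operatorname{sinc}(\lambda T)}2.\tag{2}$$

The function $\chi$ increases from $0$ to $1/2$ on $[0;\pi/T]$, so the root is unique. Since $2|x|/\pi\le|\sin x|\le|x|$ for $|x|\le\pi/2$,

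$$\sqrt{12\rho}\le\nu T\le\pi\sqrt{3\rho}.\tag{3}$$

**Definition 3.** *The class $\mathcal B_B$ consists of the functions $f:\mathbb R\to\mathbb R^n$ with $\|f^{(r)}(t)\|\le B^r$ for all $r\ge0$ and all real $t$.*

By Taylor expansion, such an $f$ is entire and $\|f(z)\|\le e^{B|\operatorname{Im}z|}$. Three classical facts are used (Boas (1954), Chapters 6 and 11). Let $f$ be a scalar entire function of exponential type at most $B$, with $|f|\le1$ on $\mathbb R$.

- (F1) $|f^{(r)}|\le B^r$ on $\mathbb R$.
- (F2) If $f$ is real on $\mathbb R$, then $(f')^2+B^2f^2\le B^2$ there.
- (F3) If $f$ is integrable on $\mathbb R$, its Fourier transform vanishes outside $[-B;B]$.

## 2. PROBLEM STATEMENT

Consider, for $t\ge0$, the regression

$$y(t)=\omega^T(t)\Theta(t)+d(t),\tag{4}$$

where $y\in\mathbb R^m$ and $\omega\in\mathbb R^{n\times m}$ are measured, while $\Theta\in\mathbb R^n$ and $d\in\mathbb R^m$ are unknown. All signals are Lebesgue measurable, and $0\le t_r<t_e<\infty$.

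***Assumption 1.*** $\|\omega(t)\|\le1$.

***Assumption 2.*** *$\|\Theta\|\le\Theta_{max}$, where $\Theta_{max}>0$. For $r=1,\dots,q$, the function $\Theta^{(r-1)}$ is Lipschitz with constant $L_r$. The value $L_r=\infty$ means that nothing is required at order $r$.*

***Assumption 3.*** $\|d(t)\|\le d_{max}$.

In Section 3.2, Assumption 2 is replaced by its version of infinite order.

***Assumption 2′.*** *$\Theta/\Theta_{max}$ is the restriction of a function in $\mathcal B_B$, where $B>0$.*

Assumption 1 is a normalization, obtained by dividing (4) by a bound $\omega_{max}$. In the notation of Glushchenko and Lastochkin (2021), one then has $q=2$, $T=T_s$ and $\rho\le\alpha_2/(T_s\omega_{max}^2)$.

The error is measured without delay, $\tilde\Theta(t)=\Theta(t)-\hat\Theta(t)$. Its limit is the minimax error

$$\mathcal E(t)=\inf_{\hat\Theta}\ \sup_{\omega,\Theta,d}\|\tilde\Theta(t)\|,\qquad t\in[t_r;t_e].\tag{5}$$

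The supremum is over all signals that satisfy (1) and the assumptions in force. The infimum is over all maps of $\omega$ and $y|_{[0;t]}$, and these maps may use every constant above.

The lower bounds are proved under the condition

$$n\ge2,\qquad (n-2)\rho\le m-1.\tag{6}$$

For $n\ge2$, it holds at every level if $m\ge n/2$, and at all small levels if $m\ge2$. Remark 3 covers $m=1$, $n\ge3$. The upper bounds do not need (6).

An estimation law is sought whose error (**Goal 1**) is comparable to $\mathcal E(t)$ on the excitation interval after a transient, and (**Goal 2**) is bounded at all times, whatever the excitation.

## 3. MAIN RESULT

*3.1 Parameters of finite smoothness*

The regressor is not extended by a Taylor basis. Instead, the prediction error is filtered in the original dimension:

$$T\dot G=-G+\omega\omega^T,\qquad T\dot\xi=-\xi+\omega(y-\omega^T\hat\Theta).\tag{7}$$

It is then mixed, with a leakage that acts only when excitation is insufficient:

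$$u=(G+\sigma I)^{-1}(\xi-\sigma\hat\Theta),\qquad\sigma=\max\{0,\kappa-\lambda_{min}(G)\},\qquad\kappa=\rho/3.\tag{8}$$

The estimation law is

$$\dot x_k=x_{k+1}+\binom qk\beta^ku,\quad k=1,\dots,q,\qquad x_{q+1}=0,\qquad\hat\Theta=x_1.\tag{9}$$

All states start at zero. Let $h_q$ be the impulse response of $1-s^q/(s+1)^q$. It is a polynomial times $e^{-\tau}$, and $h_q(0)=q$. The gain is

$$\beta=\frac{\sqrt\kappa}{8A_qT},\qquad A_q=q+\int_0^\infty|h_q'(\tau)|e^{\tau/4}d\tau.\tag{10}$$

**Remark 1.** *Since $G+\sigma I\ge\kappa I$, the inverse in (8) always exists. For a given regressor, the equations for $\xi$ and $x_k$ are linear with bounded coefficients. Their solution is therefore global and $\hat\Theta$ is continuous. The law does not use $\Theta_{max}$, $L_r$ or $d_{max}$.*

Put

$$\Delta=\frac{d_{max}}{\sqrt\rho}+\min_{1\le r\le q}\frac{L_r}{\nu^r}.\tag{11}$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are $c_q,C_q>0$, depending only on $q$, with the following properties.*

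(a) *If $\omega$ is c-FE over $[t_r;t_e]$, the law (7)–(10) gives*

$$\|\tilde\Theta(t)\|\le C_q\left(\Delta+\Theta_{max}e^{-c_q\nu(t-t_r)}\right),\qquad t\in[t_r;t_e].\tag{12}$$

(b) *Without any excitation condition, $\|\tilde\Theta(t)\|\le C_q(\Delta+\Theta_{max})$ for all $t\ge0$.*

(c) *If (6) holds, then $\mathcal E(t)\ge\frac12\min\{\Theta_{max},\Delta\}$ for all $t\in[t_r;t_e]$.*

*The proof is in Appendix A.*

Thus, under (6), the residual bound in (12) is optimal up to the factor $2C_q$ whenever $\Delta\le\Theta_{max}$. Otherwise the zero estimate is optimal within a factor of two. For $q=2$, the theorem removes Assumption 4 of Glushchenko and Lastochkin (2021) and replaces a sum of first- and second-derivative terms by a minimum.

**Remark 2.** *Excitation of the Taylor extension on a window comparable to $T$ does not follow from (1).* Let $\nu T\le\pi/4$ and $\omega=(-\sin\vartheta,\cos\vartheta)^T$. Up to a time shift, take $\vartheta=\arctan(2\nu t)$ for $|t|\le1/(2\nu)$, continued with slope $\nu$. Then $\nu\le\dot\vartheta\le2\nu$.

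The least eigenvalue in (1) is $(1-|\mu|)/2$, where $\mu$ is the window average of $e^{2i\vartheta}$. Moreover,

$$|\mu|^2=T^{-2}\iint\cos2(\vartheta(s)-\vartheta(s'))\,ds\,ds'\le T^{-2}\iint\cos2\nu(s-s')\,ds\,ds'=\operatorname{sinc}^2(\nu T).$$

So (1) holds. Yet $\omega$ annihilates the affine function $(1,2\nu t)^T$ on an interval of length $1/\nu$, which is of order $T/\sqrt\rho$.

*3.2 Band-limited parameters*

Under Assumption 2′, $L_r/\nu^r=\Theta_{max}(B/\nu)^r$, which suggests a transition at $B=\nu$. Theorem 1 cannot establish it, because $C_q$ depends on $q$. The following inequality does. It bounds the present value of a band-limited function by its past outputs.

**Proposition 1.** *Let $0<B<\nu$ and $\varepsilon>0$. There are $K,R_0>0$, depending only on $n,m,T,\rho,B,\varepsilon$, such that the following holds for $R\ge R_0$. If $\|\omega\|\le1$, $\omega$ is c-FE over $[t-KR;t]$ and $f\in\mathcal B_B$, then*

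$$\int_{t-KR}^t\|\omega^Tf\|^2ds\le e^{-2R}\quad\Longrightarrow\quad\|f(t)\|\le e^{-(1-B/\nu-\varepsilon)R}.\tag{13}$$

*The proof is in Appendix B.*

To turn (13) into a law, choose $\gamma>0$ and an integer $J\ge1$, and set

$$\delta=e^{-J},\qquad\Lambda=8J/\gamma,\qquad N=\lfloor(B+2\gamma)\Lambda/(2\pi)\rfloor.\tag{14}$$

Let $\phi(t)\in\mathbb R^{2N+1}$ consist of $1$ and the functions $\sqrt2\cos(2\pi kt/\Lambda)$, $\sqrt2\sin(2\pi kt/\Lambda)$ for $k=1,\dots,N$. Put $\Phi=\phi^T\otimes I_n$ and $\bar\omega=\Phi^T\omega$. With zero initial conditions, the law is

$$\dot{\bar G}=\gamma(\bar\omega\bar\omega^T-\bar G),\qquad\dot Y=\gamma(\bar\omega y-Y),\qquad\hat\Theta=\Phi\,(\bar G+\delta^2I)^{-1}Y.\tag{15}$$

No excitation of $\bar\omega$ is assumed.

**Theorem 2.** *Let Assumptions 1, 2′ and 3 hold, and let $\varepsilon>0$. The positive constants $\gamma,K,J_0,\delta_0,c,C$ below depend only on $n,m,T,\rho,B,\varepsilon$.*

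(a) *Let $B<\nu$. There are $\gamma,K,J_0$ such that, for every $J\ge J_0$ and every $\omega$ that is c-FE over $[t_r;t_e]$, the law (15) gives*

$$\|\tilde\Theta(t)\|\le\delta^{-B/\nu-\varepsilon}\,(d_{max}+\delta\Theta_{max}),\qquad t\in[t_r+KJ;t_e].\tag{16}$$

(b) *For any $B,\gamma,J$ and without any excitation condition, the law (15) gives*

$$\|\tilde\Theta(t)\|\le\sqrt{2N+1}\,(11\Theta_{max}+d_{max}/\delta),\qquad t\ge0.\tag{17}$$

(c) *Let $B<\nu$ and let (6) hold. There are $\delta_0,c,C$ such that, for all $t\in[t_r;t_e]$,*

$$\mathcal E(t)\ge\Theta_{max}\left(\frac{d_{max}}{\Theta_{max}}\right)^{1-B/\nu+\varepsilon}\quad\text{if }d_{max}\le\delta_0\Theta_{max},\tag{18}$$

*and $\mathcal E(t)\ge c\,\Theta_{max}e^{-C(t-t_r)}$ even if $d_{max}=0$.*

(d) *Let $B\ge\nu$ and let (6) hold. Then $\mathcal E(t)=\Theta_{max}$ for all $t\in[t_r;t_e]$, even if $d_{max}=0$.*

*The proof is in Appendix C.*

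For small $d_{max}>0$, take $J=\lfloor\ln(\Theta_{max}/d_{max})\rfloor$. If $B<\nu$ and (6) holds, then for $t\in[t_r+KJ;t_e]$,

$$\left(\frac{d_{max}}{\Theta_{max}}\right)^{1-B/\nu+\varepsilon}\le\frac{\mathcal E(t)}{\Theta_{max}}\le4\left(\frac{d_{max}}{\Theta_{max}}\right)^{1-B/\nu-\varepsilon}.\tag{19}$$

Under (6) and without disturbance, sufficiently long excitation makes the worst-case error arbitrarily small if and only if $B<\nu$. The excitation time required by (15) is logarithmic in the accuracy, and part (c) shows that this order is necessary.

**Remark 3.** *Suppose that (6) fails, but $n\ge3$ and $n\rho<1$. Then all the lower bounds hold with $\rho$ replaced by any $\rho'\in\big(\rho/(1-(n-2)\rho),\,1/2\big)$, and with $\nu$ replaced by the corresponding frequency.*

Indeed, take the planar regressor $\omega_0$ of level $\rho'$ from the proofs and use a single nonzero column. In each period of length $T/j$, let this column equal each of the coordinate vectors $e_3,\dots,e_n$ for a fraction $\rho$ of the time, and $\omega_0$ otherwise. As $j\to\infty$, the planar block in (1) tends to $1-(n-2)\rho$ times that of $\omega_0$, uniformly over the windows in $[t_r;t_e]$. Hence (1) holds for large $j$, while $\|\omega^T\Theta\|$ does not increase.

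Taking $\rho'=2\rho$ and using (3), Theorem 1 remains optimal in order for a single output if $n\rho\le1/2$. The exact critical bandwidth outside (6) is not determined here.

## 4. NUMERICAL EXAMPLE

The formulas are evaluated here for the example of Glushchenko and Lastochkin (2021). No simulation is reported. During excitation,

$$\omega=(3\sin4\pi t,\ 2.5)^T,\qquad\Theta=(2+\sin t,\ 3+\cos0.5t)^T.$$

For $T=0.5$, the averaged Gram matrix is $\operatorname{diag}(4.5,\,6.25)$, and $\omega_{max}^2=15.25$. After normalization, $\rho=18/61$ and $\nu\approx4.2$, while $B=1$.

With the reset period $0.25$ used in that paper, the earlier bound is at least $0.25$ even for $d=0$. By Theorem 2(a), if the excitation lasts long enough, the error can be made arbitrarily small for $d=0$, and $O(d_{max}^{0.76})$ for a small disturbance.

If the amplitude $3$ is replaced by $0.3$, then $\rho\approx0.0071$ and $\nu\approx0.6<B$. By Theorem 2(d), this window and level alone guarantee nothing. Any useful bound must rely on further properties of the regressor.

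## 5. CONCLUSION

The c-FE condition alone permits estimation of time-varying parameters with accuracy of any order, together with a bounded error when excitation is lost. Under (6), the minimax error after the transient has been determined up to a factor depending on $q$ for finite smoothness. For band-limited parameters, the critical bandwidth $\nu$ and the disturbance exponent $1-B/\nu$ have been determined exactly. The constants are not optimized: the gain (10) is conservative, $K$ may be large, and $J_0$ comes from a compactness argument. Practical tuning rules remain to be developed.

## REFERENCES

Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2017) Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Trans. Automatic Control*, 62(7), 3546–3550.

Benveniste, A. (1987) Design of adaptive algorithms for the tracking of time-varying systems. *Int. J. Adaptive Control and Signal Processing*, 1(1), 3–29.

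Boas, R.P. (1954) *Entire Functions*. Academic Press, New York.

Diget, E.L., and Sloth, C. (2023) Adaptive estimation of time-varying parameters using DREM. *Proc. 62nd IEEE Conf. on Decision and Control*, 3186–3191.

Gaudio, J.E., Annaswamy, A.M., Lavretsky, E., and Bolender, M.A. (2022) Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions. *IEEE Trans. Automatic Control*, 67, 5440–5447.

Glushchenko, A., and Lastochkin, K. (2021) Robust time-varying parameters estimation based on I-DREM procedure. arXiv:2111.11716.

Grenander, U., and Szegő, G. (1958) *Toeplitz Forms and Their Applications*. University of California Press, Berkeley.

Kailath, T. (1962) Measurements on time-variant communication channels. *IRE Trans. Information Theory*, 8(5), 229–236.

Kreisselmeier, G. (1977) Adaptive observers with exponential rate of convergence. *IEEE Trans. Automatic Control*, 22(1), 2–8.

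Lindbom, L., Sternad, M., and Ahlén, A. (2001) Tracking of time-varying mobile radio channels, Part I: The Wiener LMS algorithm. *IEEE Trans. Communications*, 49(12), 2207–2217.

Niedźwiecki, M. (2000) *Identification of Time-Varying Processes*. Wiley, Chichester.

Saoud, A., Johnson, R.S., and Sanfelice, R.G. (2026) Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534.

Yuan, C., and Zhou, M. (2026) Delay-enabled adaptive learning of time-varying parameters. arXiv:2610.20322.

Zhu, Y., and Pagilla, P.R. (2006) Adaptive estimation of time-varying parameters in linearly parametrized systems. *J. Dyn. Syst. Meas. Control*, 128(3), 691–695.

## Appendix A. Proof of Theorem 1

In this appendix, $C$ denotes constants that depend only on $q$. For (a) and (b), assume $\Delta<\infty$ and fix an $r$ that attains the minimum in (11). By (3) and (10), $\beta T\le1$, and $\beta/\nu$ lies between two positive constants that depend only on $q$.

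*Step 1: the mixed signal.* Put $k(\tau)=T^{-1}e^{-\tau/T}$ and $G_\sigma=G(t)+\sigma(t)I$. By (7) and (8), $u=\tilde\Theta+w$, where

$$w(t)=G_\sigma^{-1}\int_0^tk(t-s)\,\omega(s)\left[\omega^T(s)\big(\tilde\Theta(s)-\tilde\Theta(t)\big)+d(s)\right]ds-\sigma G_\sigma^{-1}\Theta(t).$$

For every unit vector $v$,

$$\int_0^tk(t-s)\|\omega^T(s)G_\sigma^{-1}v\|^2ds=v^TG_\sigma^{-1}GG_\sigma^{-1}v\le1/\kappa.$$

Also $\|\sigma G_\sigma^{-1}\|\le1$. The Cauchy–Schwarz inequality therefore gives

$$\|w(t)\|\le\kappa^{-1/2}\left[d_{max}+\left(\int_0^tk(t-s)\|\tilde\Theta(s)-\tilde\Theta(t)\|^2ds\right)^{1/2}\right]+\Theta_{max}\mathbf 1_{\{\sigma(t)>0\}}.\tag{A1}$$

Under (1), $G(t)\ge e^{-1}\rho I\ge\kappa I$ on $[t_r+T;t_e]$, so $\sigma=0$ there.

*Step 2: the time-invariant loop.* By (9), the transfer function from $u$ to $\hat\Theta$ is $(1+\beta/s)^q-1$. Since $u=\Theta+w-\hat\Theta$,

$$\tilde\Theta=p-Sw,\qquad p=(1-S)\Theta,\qquad S(s)=1-\frac{s^q}{(s+\beta)^q},\tag{A2}$$

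with zero initial state. The impulse response of $S$ is $\beta h_q(\beta t)$. The Laplace transform of $p$ is

$$\frac{s^{q-r}}{(s+\beta)^q}\,\mathcal L[\Theta^{(r)}]+\sum_{j=0}^{r-1}\frac{s^{q-1-j}}{(s+\beta)^q}\,\Theta^{(j)}(0).$$

All these fractions are strictly proper. The Taylor polynomial of $\Theta$ at zero of degree $r-1$ is bounded on $[0;1/\beta]$ by $\Theta_{max}+L_r\beta^{-r}$. Equivalence of norms on polynomials gives $\beta^{-j}\|\Theta^{(j)}(0)\|\le C(\Theta_{max}+L_r\beta^{-r})$. Passing to the time variable $\beta t$, we obtain, almost everywhere,

$$\|p(t)\|+\beta^{-1}\|\dot p(t)\|\le C\left(L_r\beta^{-r}+\Theta_{max}e^{-\beta t/2}\right).\tag{A3}$$

*Step 3: small gain.* For (a), work on $[0;t_e]$ with the weight

$$W(t)=\Delta+\Theta_{max}\min\{1,e^{-\beta(t-t_r-T)/4}\}.$$

For (b), work on any finite interval $[0;t_*]$ with $W=\Delta+\Theta_{max}$. In both cases, $W(s)\le e^{\beta(t-s)/4}W(t)$ for $s\le t$.

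Let $M$ be the essential supremum of $\|\dot{\tilde\Theta}\|/(\beta W)$ on the interval. It is finite, and

$$\|\tilde\Theta(t)-\tilde\Theta(t-\tau)\|\le\beta M\tau e^{\beta\tau/4}W(t).$$

Since $\beta T\le1$, we have $\int_0^\infty k(\tau)\tau^2e^{\beta\tau/2}d\tau\le16T^2$. Thus (A1) and (10) yield

$$\|w\|\le\left(2+4\beta T\kappa^{-1/2}M\right)W=\left(2+\frac M{2A_q}\right)W.\tag{A4}$$

Next,

$$\frac d{dt}(Sw)(t)=\beta q\,w(t)+\beta^2\int_0^th_q'(\beta\tau)w(t-\tau)\,d\tau.$$

Its norm is at most $\beta(2A_q+M/2)W(t)$. By (A2) and (A3), $M\le C+2A_q+M/2$, so $M\le C$. Now (A2)–(A4) give $\|\tilde\Theta\|\le CW$. This proves (a) and (b).

*Step 4: a principle for lower bounds.* Suppose that $\omega$ and $\Theta$ are admissible and $\|\omega^T\Theta\|\le d_{max}$ on $[0;t]$. The parameters $\pm\Theta$, with disturbances $\mp\omega^T\Theta$ up to time $t$ and zero afterwards, both produce $y=0$ on $[0;t]$. Hence

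$$\mathcal E(t)\ge\|\Theta(t)\|.\tag{A5}$$

Under (6), it suffices to construct such a pair for $n=2$, $m=1$. To see this, pad the planar parameter and the planar regressor $\omega_0$ with zeros, and use $\omega_0$ as the first column. For $j=3,\dots,n$, include $e_j$ as another column when $t$ belongs to $[(j-3)\rho T;(j-2)\rho T)$ modulo $T$. Unused columns are zero.

At most $\lceil(n-2)\rho\rceil\le m-1$ extra columns are needed at any time. The columns are orthogonal, so $\|\omega\|\le1$. Each added coordinate has level $\rho$ on every window, and $\|\omega^T\Theta\|$ is unchanged.

*Step 5: two planar pairs.* First take

$$\omega_0=(-\sin\nu t,\cos\nu t)^T,\qquad\Theta=A(\cos\nu t,\sin\nu t)^T.\tag{A6}$$

Every averaged Gram matrix has eigenvalues $\chi(\nu)=\rho$ and $1-\rho$, and $\omega_0^T\Theta=0$. Assumption 2 holds for $A=\min\{\Theta_{max},\min_rL_r/\nu^r\}$.

Second, take

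$$\omega_0=\left(\sqrt\rho\,\operatorname{sign}\sin(2\pi t/T),\ \sqrt{1-\rho}\right)^T,\qquad\Theta=(A',0)^T,$$

where $A'=\min\{\Theta_{max},d_{max}/\sqrt\rho\}$. The averaged Gram matrix is $\operatorname{diag}(\rho,1-\rho)$, and $|\omega_0^T\Theta|\le d_{max}$.

By (A5), $\mathcal E(t)\ge\max\{A,A'\}\ge\frac12\min\{\Theta_{max},\Delta\}$. This proves (c). ∎

## Appendix B. Proof of Proposition 1

The first lemma shows that a function of bandwidth below $\nu$ is visible in the output near a point where its norm is largest.

**Lemma 1.** *Let $0\le\lambda<\nu$. Let $g$ be a $\mathbb C^n$-valued entire function, real on $\mathbb R$, with $\|g(z)\|\le e^{\lambda|\operatorname{Im}z|}$ and $\|g(0)\|=1$. If $\|\omega\|\le1$ and (1) holds for the window $[-T/2;T/2]$, then*

$$\left(\frac1T\int_{-T/2}^{T/2}\|\omega^Tg\|^2ds\right)^{1/2}\ge\sqrt\rho-\sqrt{\chi(\lambda)}>0.$$

*Proof.* Put $v=g(0)$ and $c(s)=v^Tg(s)$. By (F2), $\arccos c$ is $\lambda$-Lipschitz. Hence $c(s)\ge\cos\lambda s\ge0$ for $|s|\le T/2$, which is Riesz's lemma. On this window,

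$$\|v-cg\|^2=1-2c^2+c^2\|g\|^2\le1-c^2\le\sin^2\lambda s.$$

So $\|\omega^Tv\|\le\|\omega^Tg\|+|\sin\lambda s|$. Take root mean squares and use (1) and (2). ∎

The second lemma provides the extremal growth profile. It is used for both the upper and the lower bound.

**Lemma 2.** *Let $0<B_1<\nu_1$. There are $a,b>0$ and a function $H$, holomorphic in the upper half-plane and continuous on its closure, such that $U=\operatorname{Im}H$ and $F=H'$ satisfy:*

1. *$0<\operatorname{Re}F<\nu_1$ and $\operatorname{Im}F>0$ in the open half-plane, and $F$ extends continuously to $\mathbb R\setminus\{0\}$;*
2. *$\operatorname{Re}F=\nu_1$ on $[-a;0)$ and $\operatorname{Re}F=0$ on $(0;b]$;*
3. *$U=-1$ on $(-\infty;-a]$, $U(0)=B_1/\nu_1-1$, and $U=0$ on $[b;\infty)$;*
4. *$U(z)-B_1\operatorname{Im}z$ is bounded.*

The horizontal and vertical derivatives of $U$ are $\operatorname{Im}F$ and $\operatorname{Re}F$. In particular, for real $x$ and $\eta\ge0$,

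$$-1\le U(x)\le0,\qquad U(x)\le U(x+i\eta)\le U(x)+\nu_1\eta.\tag{B1}$$

*Proof.* Put $\alpha=\pi B_1/\nu_1$ and $c=\sin\alpha/\nu_1$. The map

$$\zeta\mapsto z=\frac c{\cos(\pi\zeta/\nu_1)-\cos\alpha}$$

takes the half-strip $0<\operatorname{Re}\zeta<\nu_1$, $\operatorname{Im}\zeta>0$ conformally onto the upper half-plane. Let $F$ be its inverse.

The side $\operatorname{Re}\zeta=0$ is mapped to $(0;b]$, where $b=c/(1-\cos\alpha)$. The side $\operatorname{Re}\zeta=\nu_1$ is mapped to $[-a;0)$, where $a=c/(1+\cos\alpha)$. The base is mapped to the rest of the extended real line. This gives properties 1 and 2.

The singularity of $F$ at zero is logarithmic, so

$$H(z)=i(B_1/\nu_1-1)+\int_0^zF(z')\,dz'$$

is continuous on the closed half-plane. On the real axis outside $[-a;b]$, $F$ is real, so $U$ is constant on each of the two rays. Integrating the inverse function gives

$$U(b)-U(0)=\int_0^\infty\frac{c\,d\tau}{\cosh(\pi\tau/\nu_1)-\cos\alpha}=1-\frac\alpha\pi,$$

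$$U(0)-U(-a)=\int_0^\infty\frac{c\,d\tau}{\cosh(\pi\tau/\nu_1)+\cos\alpha}=\frac\alpha\pi.$$

Here $\int_0^\infty(\cosh\tau+\cos\alpha)^{-1}d\tau=\alpha/\sin\alpha$ was used. This proves property 3.

Near infinity, $F(z)=(\nu_1/\pi)\arccos(\cos\alpha+c/z)=B_1+c_1/z+O(|z|^{-2})$ with real $c_1$. Thus $U=B_1\operatorname{Im}z+c_1\arg z+O(1)$, which proves property 4. ∎

We now prove the proposition, taking $t=0$.

*Step 1: a barrier.* Choose $\epsilon>0$ with $B+2\epsilon<\nu$ and $(3+2/\nu)\epsilon\le\varepsilon$. Apply Lemma 2 with $B_1=B+2\epsilon$ and $\nu_1=\nu$. By continuity, choose first $h\in(0,b)$ and then $\eta>0$ so that

$$U(h+i\eta)\le U(0)+2\epsilon,\qquad\operatorname{Re}F(x+i\eta)<\epsilon\quad\text{for }x\in[h;b].$$

Define

$$V(z)=U(z+h+i\eta)-2\epsilon\operatorname{Im}z+\epsilon\ln|z+i|\quad(\operatorname{Im}z\ge0),\qquad V(\bar z)=V(z).$$

This function is continuous, harmonic off the real axis, and $C^1$ on each closed half-plane. Its upward derivative at a real point is

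$$\lambda(x)=\operatorname{Re}F(x+h+i\eta)-2\epsilon+\frac\epsilon{1+x^2}.$$

It has three properties.

- (V1) There is $K>1$ such that $V(z)\ge B|\operatorname{Im}z|$ for $|z|\ge K-1$. This follows from property 4 and the logarithmic term.
- (V2) For all real $x$, $V(x)\ge-1$ and $\lambda(x)<\nu$.
- (V3) For $x\ge0$, either $V(x)\ge0$ or $\lambda(x)<0$. The first holds when $x+h\ge b$, and the second when $x+h\le b$.

*Step 2: comparison.* We claim that, for all sufficiently large $R$, the hypotheses of (13) imply

$$\ln\|f(z)\|\le RV(z/R)+\epsilon R\qquad\text{for all }z\in\mathbb C.\tag{B2}$$

At $z=0$ this proves (13), since $V(0)+\epsilon\le B/\nu-1+\varepsilon$.

Suppose that (B2) fails for some $R_k\to\infty$, $\omega_k$ and $f_k$. The function $\ln\|f_k(z)\|-R_kV(z/R_k)$ is upper semicontinuous, and it is subharmonic off the real axis. By (V1), it is nonpositive for $|z|\ge(K-1)R_k$. By the maximum principle, its global maximum is attained at a real point $t_k=R_kx_k$ with $|x_k|\le K-1$.

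This maximum exceeds $\epsilon R_k$. From $\|f_k(t_k)\|\le1$ and (V2),

$$V(x_k)\le-\epsilon,\qquad\|f_k(t_k)\|\ge e^{-(1-\epsilon)R_k}.\tag{B3}$$

Pass to a subsequence with $x_k\to x_*$. Let $\mu$ be the horizontal derivative of $V$ at $x_*$, let $\lambda=\lambda(x_*)$, and put

$$g_k(z)=e^{-\mu z}f_k(t_k+z)/\|f_k(t_k)\|.$$

Maximality at $t_k$ gives

$$\ln\|g_k(z)\|\le R_k\left[V(x_k+z/R_k)-V(x_k)\right]-\mu\operatorname{Re}z.$$

The right side tends to $\lambda|\operatorname{Im}z|$ locally uniformly. By Montel's theorem, a subsequence of $g_k$ converges locally uniformly to an entire function $g$. It is real on $\mathbb R$, with $\|g(0)\|=1$ and $\|g(z)\|\le e^{\lambda|\operatorname{Im}z|}$.

Liouville's theorem excludes $\lambda<0$, so $0\le\lambda<\nu$. Since $V(x_*)<0$, property (V3) forces $x_*<0$. Therefore $[t_k-T/2;t_k+T/2]\subset[-KR_k;0]$ for large $k$.

By the hypothesis of (13) and by (B3),

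$$\int_{-T/2}^{T/2}\|\omega_k^T(t_k+s)g_k(s)\|^2ds\le e^{|\mu|T}e^{-2\epsilon R_k}\to0.$$

Since $\|\omega_k\|\le1$ and $g_k\to g$ uniformly on this window, the same integral with $g$ in place of $g_k$ also tends to zero. This contradicts Lemma 1, whose bound is uniform in the regressor. ∎

## Appendix C. Proof of Theorem 2

*Step 1: approximation by the basis.* Fix $t\ge0$. Let $g$ be the probability density proportional to $\operatorname{sinc}^{2J}(\gamma s/J)$. It has exponential type $2\gamma$. Substitute $x=\gamma s/J$, and use $|\operatorname{sinc}x|\le1/|x|$ together with $\operatorname{sinc}x\ge\sin1$ on $[-1;1]$. This gives

$$\int_{|s|\ge\Lambda/4}g(s)\,ds\le2(2\sin1)^{-2J}\le2\delta.$$

Put

$$\psi(s)=\int_{-\Lambda/2}^{\Lambda/2}g(s-t-\tau)\,d\tau,\qquad P(s)=\sum_{j\in\mathbb Z}\psi(s+j\Lambda)\Theta(s+j\Lambda).$$

The weights $\psi(s+j\Lambda)$ are nonnegative and sum to one. Also $\psi(s)\ge1-2\delta$ for $|s-t|\le\Lambda/4$. Hence $P$ is continuous and $\Lambda$-periodic, and

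$$\|P\|\le\Theta_{max}\ \text{on }\mathbb R,\qquad\|P(s)-\Theta(s)\|\le4\delta\Theta_{max}\ \text{for }|s-t|\le\Lambda/4.\tag{C1}$$

Up to the factor $1/\Lambda$, the Fourier coefficients of $P$ are samples of the Fourier transform of $\psi\Theta$. This function is bounded, integrable and of type at most $B+2\gamma$. By (F3), $P=\Phi\theta_P$ for some vector $\theta_P$. Parseval's identity gives $\|\theta_P\|\le\Theta_{max}$.

*Step 2: proof of (b).* The vector $\hat\theta=(\bar G(t)+\delta^2I)^{-1}Y(t)$ minimizes

$$\mathcal J(\theta)=\gamma\int_0^te^{-\gamma(t-s)}\|y-\omega^T\Phi\theta\|^2ds+\delta^2\|\theta\|^2.$$

Lags larger than $\Lambda/4$ have total weight at most $e^{-\gamma\Lambda/4}=\delta^2$. By (C1) and the triangle inequality,

$$\sqrt{\mathcal J(\theta_P)}\le d_{max}+(4+2+1)\delta\Theta_{max}=:D.$$

Let $f(s)=\Phi(s)(\hat\theta-\theta_P)$. Expanding the quadratic $\mathcal J$ about its minimizer gives

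$$\gamma\int_0^te^{-\gamma(t-s)}\|\omega^Tf\|^2ds+\delta^2\|\hat\theta-\theta_P\|^2=\mathcal J(\theta_P)-\mathcal J(\hat\theta)\le D^2.\tag{C2}$$

Since $\|\phi\|^2=2N+1$,

$$\sup_{\mathbb R}\|f\|\le\sqrt{2N+1}\,D/\delta,\qquad\|\tilde\Theta(t)\|\le\|f(t)\|+4\delta\Theta_{max}.\tag{C3}$$

This proves (17).

*Step 3: proof of (a).* Choose $0<\epsilon\le\varepsilon/4$ with $B'=B+\epsilon\nu<\nu$. Take $K$ from Proposition 1 for the pair $(B',\epsilon)$. Then set $\gamma=\min\{\epsilon\nu/2,\epsilon/K\}$, so that the frequencies of $f$ are at most $B'$.

Put $M=e^{(1+\epsilon)J}D$. Since $N=O(J)$, (C3) and (F1) show that $f/M\in\mathcal B_{B'}$ for large $J$. If $t\in[t_r+KJ;t_e]$ and $J$ is large, (C2) gives

$$\int_{t-KJ}^t\|\omega^Tf/M\|^2ds\le\gamma^{-1}e^{\gamma KJ}e^{-2(1+\epsilon)J}\le e^{-2J}.$$

Proposition 1 with $R=J$ now yields

$$\|f(t)\|\le Me^{-(1-B/\nu-2\epsilon)J}=D\,\delta^{-B/\nu-3\epsilon}.$$

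By (C3), $\|\tilde\Theta(t)\|\le11\,\delta^{-B/\nu-3\epsilon}(d_{max}+\delta\Theta_{max})$. This implies (16) once $e^{\epsilon J}\ge11$.

*Step 4: proof of (d).* If $B\ge\nu$, the pair (A6) with $A=\Theta_{max}$ is admissible. So $\mathcal E(t)\ge\Theta_{max}$ by (A5). The zero estimate gives the reverse inequality.

*Step 5: an entire function for (c).* The aim is a parameter that first stays below the disturbance level, and then grows while rotating slightly faster than $\nu$.

Choose $B_1\in(0,B)$ and $\nu_1\in(\nu,\pi/T)$ with $B_1/\nu_1>B/\nu-\varepsilon/2$. Take $H,U,F,a$ from Lemma 2. Choose $h\in(0,a)$ so small that

$$B_1+7h\le B,\qquad U(-h)-2h\ge B/\nu-1-\varepsilon.\tag{C4}$$

For $R\ge1$, the function $\ell(\tau)=(R/\pi)\operatorname{Re}H(\tau/R)$ is nondecreasing and Lipschitz on $\mathbb R$. Its fractional part $\{\ell\}$ is therefore Lipschitz apart from isolated downward unit jumps. For $\operatorname{Im}z>0$, put

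$$Q(z)=\int_{\mathbb R}\{\ell(\tau)\}\left(\frac1{\tau-z}-\frac\tau{1+\tau^2}\right)d\tau,\qquad Z(z)=\exp\big(-iRH(z/R)+Q(z)\big).$$

A Cauchy integral is continuous up to the boundary wherever its density is locally Lipschitz. So, away from the jumps, $Q$ extends continuously to $\mathbb R$, with $\operatorname{Im}Q=\pi\{\ell\}$. There the argument of $Z$ is $-\pi\lfloor\ell\rfloor$, and $Z$ is real.

Near a jump $\tau_0$, $Q$ equals $\ln(z-\tau_0)$ plus a continuous function, so $Z$ tends to zero. By Schwarz reflection, $Z$ extends to an entire function.

Directly from the definition, $\operatorname{Re}Q(i)=0$ and

$$|Q'(z)|\le\int_{\mathbb R}\frac{d\tau}{|\tau-z|^2}=\frac\pi{\operatorname{Im}z}.\tag{C5}$$

Integrate from $i$ up to the height $1+|z|$, then horizontally, and then down to $z$. This gives

$$\big|\ln|Z(z)|-RU(z/R)\big|=|\operatorname{Re}Q(z)|\le\pi+7\ln(1+|z|)+\pi\ln^+(1/\operatorname{Im}z).\tag{C6}$$

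The averages of $\ln^+(1/|\operatorname{Im}z|)$ over unit circles are uniformly bounded. The sub-mean inequality for $\ln|Z|$, together with property 4 of Lemma 2, therefore shows that $Z$ has exponential type at most $B_1$.

Define

$$f(z)=e^{-hR}\operatorname{sinc}^7\big(h(z+hR)\big)\,Z(z+i\sqrt R).$$

By (C4), its type is at most $B$. For real $s$,

$$(1+|s|+\sqrt R)\,\big|\operatorname{sinc}\big(h(s+hR)\big)\big|\le1+hR+\sqrt R+1/h.$$

Hence (B1) and (C6) give $|f(s)|\le e^{RU(s/R)}$ on $\mathbb R$ for large $R$. They also give $|f(-hR)|\ge e^{R(U(-h)-2h)}$. Thus, for all large $R$,

$$|f|\le1\ \text{on }\mathbb R,\qquad|f|\le e^{-R}\ \text{on }(-\infty;-aR],\qquad|f(-hR)|\ge e^{-(1-B/\nu+\varepsilon)R}.\tag{C7}$$

By (F1), the planar parameter $\Theta=\Theta_{max}(\operatorname{Re}f,\operatorname{Im}f)^T$ satisfies Assumption 2′.

*Step 6: a regressor for (c).* On $I_R=[-aR;-hR]$, let $\vartheta(s)$ be a continuous argument of $Z(s+i\sqrt R)$. By (C5) and properties 1 and 2 of Lemma 2,

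$$\dot\vartheta(s)=-\operatorname{Re}F\big(s/R+i/\sqrt R\big)+O(R^{-1/2})=-\nu_1+o(1),$$

uniformly on $I_R$ as $R\to\infty$. Continue $\vartheta$ to the whole line with slope $-\nu_1$, and put $\omega_0=(-\sin\vartheta,\cos\vartheta)^T$.

On every window of length $T$, $\vartheta$ is uniformly close to an affine function of slope $-\nu_1$. The least eigenvalue in (1) is therefore $\chi(\nu_1)+o(1)$. Since $\chi(\nu_1)>\rho$, there is $R_1$ such that (1) and (C7) hold for all $R\ge R_1$.

On $I_R$, $f$ is a real multiple of $e^{i\vartheta}$, so $\omega_0^T\Theta=0$. Before $I_R$, (C7) gives $|\omega_0^T\Theta|\le\Theta_{max}e^{-R}$. Shift time so that $-hR$ becomes the given instant $t$.

If $0<d_{max}\le e^{-R_1}\Theta_{max}$, take $R=\ln(\Theta_{max}/d_{max})$. Then (A5) and (C7) give (18) with $\delta_0=e^{-R_1}$. For $d_{max}=0$, (18) is trivial.

Finally, take $R=\max\{R_1,(t-t_r)/(a-h)\}$ and set the regressor to zero before $t_r$. The shifted interval $I_R$ contains $[t_r;t]$, so $\omega_0^T\Theta=0$ on $[0;t]$. Then (A5) and (C7) give $\mathcal E(t)\ge c\,\Theta_{max}e^{-C(t-t_r)}$ without any disturbance. This completes the proof of (c). ∎
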